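# Efficient and Optimal Algorithms for Logistic Bandits without a Norm Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best published regret bounds for Logistic Bandits on general arm-sets are $\tilde O(d\sqrt{T\dot\mu_\star}+\kappa d^2)$. They require a known bound $S\ge\|\theta_\star\|$, and $\kappa$ is of order $e^S$. We remove this requirement and improve both terms. On any fixed arm-set, an algorithm that knows neither $S$ nor $T$ has expected regret
$$O\Big(d\sqrt{T\dot\mu_\star}+d^2(1+\|\theta_\star\|)^6\,e^{\frac{\sqrt3}{2}\|\theta_\star\|}\Big),$$
with no hidden logarithm, and almost all of its rounds cost $O(1)$ operations. The exponent $\sqrt3/2$ is optimal. More generally, one inequality characterizes the second-order terms that are attainable as a function of $\|\theta_\star\|$. A one-pass algorithm attains the same exponents on adversarial arm-sets.

## 1 INTRODUCTION

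**Logistic Bandits.** In a Logistic Bandit, each arm returns a binary reward whose log-odds are linear in an unknown parameter $\theta_\star\in\mathbb R^d$. Faury et al. (2022, Theorem 1) gave an algorithm that costs $\tilde O(Kd^2)$ per round on $K$ arms and satisfies, with probability $1-2\delta$,
$$\mathrm{Regret}(T)\le CSd\sqrt{T\dot\mu_\star}\log(T/\delta)+CS^6\kappa d^2\log^2(T/\delta).\tag{1}$$
Here $\dot\mu_\star$ is the reward variance of the best arm.

**Limitations.** Later work reduced the powers of $S$ and the running time, but kept the term $\kappa d^2$. This term dominates until $T$ is at least of order $e^{2S}$. The guarantees also lapse if the supplied bound $S$ is too small.

**Main Contributions.** **(1)** We give an algorithm that needs no norm bound, removes $S$ and $\log T$ from the leading term of (1), and replaces $\kappa$ by $e^{\sqrt3\|\theta_\star\|/2}$. **(2)** We characterize all attainable second-order terms up to polynomial factors, which shows that $\sqrt3/2$ is optimal. **(3)** We extend the second-order guarantee to adversarial arm-sets at the cost of a linear bandit algorithm.

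| Algorithm | Leading term | Second-order term | Cost per round | Needs $S$ |
|---|---|---|---|---|
| OFU-ECOLog (Faury et al., 2022) | $Sd\Lambda\sqrt{T\dot\mu_\star}$ | $d^2e^S$ | $\tilde O(Kd^2)$ | yes |
| OFUGLB (Lee et al., 2024) | $d\log(ST/\delta)\sqrt{T\dot\mu_\star}$ | $d^2e^S$ | $\Omega(t)$ | yes |
| GLB-OMD (Zhang et al., 2025) | $\mathrm{poly}(S)d\Lambda\sqrt{T\dot\mu_\star}$ | $d^2e^S$ | $O(Kd^2+d^3)$ | yes |
| **Theorem 1** (fixed arms) | $\sqrt{d(d+\log\frac1\delta)T\dot\mu_\star}$ | $d^2e^{\sqrt3s/2}$ | $O(1)$ in all but $O(\log^4T)$ rounds | no |
| **Theorem 3** (changing arms) | $d\Lambda\sqrt{T\dot\mu_\star}$ | $d^2e^{\sqrt3s/2}$ | $O(Kd^2)$ | no |

*Table 1. Here $s=\|\theta_\star\|\le S$ and $\Lambda=\log(T/\delta)$. The third column omits factors polynomial in the norm and in $\Lambda$. For changing arms, $\dot\mu_\star$ is averaged over rounds.*

**Organization.** Section 2 sets up the problem and reviews earlier work. Section 3 treats fixed arm-sets and the lower bound, and Section 4 treats changing arm-sets. The longer proofs are in the appendix.

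## 2 PRELIMINARIES

### 2.1 The Learning Problem

**Setting.** The arm-set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$. In round $t$ the agent picks $a_t\in\mathcal A$ and observes $r_{t+1}\sim\mathrm{Bernoulli}(\mu(a_t^\top\theta_\star))$, where $\mu(x)=(1+e^{-x})^{-1}$. We assume nothing about $\theta_\star$.

Write $x(a)=a^\top\theta_\star$ for the logit of $a$, and $x_t=x(a_t)$. Let $a_\star$ be a best arm, with $x_\star=x(a_\star)$ and $\mu_\star=\mu(x_\star)$. Then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(\mu_\star-\mu(x_t)\big).$$

**Reward Sensitivity.** Let $\dot\mu_\star=\mu_\star(1-\mu_\star)$. When comparing with earlier bounds, we scale the longest arm to norm one. Their constant is then $\kappa=1/\dot\mu(S)\in[e^S,4e^S]$.

**Additional Notations.** Throughout, $s=\|\theta_\star\|$ and $\ell(U)=1+\max\{0,\log U\}$. The $\sigma$-algebra $\mathcal F_t$ holds everything known just before $r_{t+1}$ is drawn. A *zero* is a reward equal to $0$. The letter $C$ denotes universal constants.

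### 2.2 Previous Work and Remaining Challenges

**Statistical Guarantees.** Faury et al. (2020) moved $\kappa$ out of the leading term. Abeille et al. (2021) proved an $\Omega(d\sqrt{T\dot\mu_\star})$ lower bound. Lee et al. (2024) removed the powers of $S$ from the upper bound using batch estimation. Sharper bounds exist for benign arm-sets (Abeille et al., 2021) and for small ones (Mason et al., 2022). Our concern is bounds that hold for all arm-sets.

**Computational Cost.** After Faury et al. (2022), Lee and Oh (2025) and Zhang et al. (2025) gave improved one-pass algorithms. Their leading terms still depend on $S$, although in the former this dependence fades for large $T$.

**Challenges.** For linear bandits, Gales et al. (2022) showed that an unknown norm costs at most a polynomial additive term. In the logistic model, an arm with logit $-L$ must be pulled about $e^L$ times before it reveals anything. Without a norm bound, the agent cannot rule out an excellent arm hidden among many such arms. It must decide how deep to search, and when.

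## 3 MAIN RESULTS

### 3.1 Statistical and Computational Efficiency

We describe second-order terms by their logarithm. For $0\le\sigma\le R$, let
$$\phi(\sigma,R)=\sigma\sqrt{1-\sigma^2/R^2},\qquad\phi(0,0)=0 .$$
Note that $\phi(\sigma,R)\le\min\{\sigma,R/2\}$.

**Definition 1.** A *profile* is a nondecreasing function $g:[0,\infty)\to[0,\infty]$ with $g(0)=0$. It is *admissible* if
$$\phi(\sigma,R)\le\max\{g(\sigma),\,g(R)/2\}\qquad\text{for all }0\le\sigma\le R.\tag{2}$$

Taking $\sigma=R/\sqrt2$ shows that admissible profiles satisfy $g(R)\ge R/2$.

The profile $g_\circ(s)=\sqrt3s/2$ is admissible. If $\sigma\ge R/2$, then $\phi(\sigma,R)\le\sqrt3\sigma/2$. If $\sigma\le R/2$, then $\phi(\sigma,R)\le\phi(R/2,R)=\sqrt3R/4$.

Our algorithm, CertLog, is given in Section 3.5.

**Theorem 1 (Regret Bound).** *Let $g$ be admissible, $\delta\in(0,1]$, $\gamma=d+\log(1/\delta)$ and $G=g(\|\theta_\star\|)$. For every $\theta_\star$ and $T$, with probability at least $1-\delta$, CertLog$(g,\delta)$ satisfies*
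$$\mathrm{Regret}(T)\le C\sqrt{d\gamma T\dot\mu_\star}+Cd\gamma(1+G)^6e^G .$$
*The same bound holds in expectation.*

The choice $g=g_\circ$, $\delta=1$ gives the bound in the abstract. Its leading term matches the lower bound of Abeille et al. (2021) up to a universal constant. Its second term does not depend on $T$, and $e^G\le\kappa^{\sqrt3/2}$ for every valid $S$.

**Proposition 1 (Computational Cost).** *Let $|\mathcal A|=K$ and $T\ge2$. Among the first $T$ rounds of CertLog, $O(\log^4T)$ cost $O(Kd^2\log(2d))$ operations each. The others cost $O(1)$.*

### 3.2 Optimality of the Second-Order Term

Call a profile $g$ *attainable* if there are $A,q\ge1$ with the following property. For every $d$, $T$ and finite arm-set, some policy satisfies, for all $\theta_\star\in\mathbb R^d$,
$$\mathbb E\,\mathrm{Regret}(T)\le A\big[d(1+s)\log(eT)\big]^q\big(\sqrt T+e^{g(s)}\big).\tag{3}$$

**Theorem 2 (Characterization).** *A profile $g$ is attainable if and only if $s\mapsto g(s)+c\log(1+s)$ is admissible for some $c\ge0$. In the "only if" direction, $c$ depends only on $A$ and $q$. In particular, $g(s)=\alpha s$ is attainable exactly when $\alpha\ge\sqrt3/2$.*

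The lower bound rests on a dilemma between a parameter of small norm and parameters of large norm.

**Lemma 1.** *Let $L=\phi(\sigma,R)\ge3$. In some dimension $d\le9L^3$ there are a finite arm-set, a parameter $\theta_0$ of norm $\sigma$, and parameters $\theta_1,\dots,\theta_N$ of norm $R$ with the following property. For $T\ge8e^L$, every policy has expected regret at least $e^L/15$ under $\theta_0$, or at least $T/120$ under some $\theta_i$ with $i\ge1$.*

Searching for the hidden arm costs $e^L$ under $\theta_0$. If $g(\sigma)<L$, the policy must wait until $\sqrt T\approx e^L$ to afford it. By then it has lost $e^{2L}$ under $\theta_i$. This explains (2).

The nearly orthogonal arms in the construction follow Dong et al. (2019) and Jun et al. (2021). Describing a whole frontier of guarantees is in the spirit of Lattimore (2015).

**Remark (An Untrusted Bound).** Given a guess $S$, let $g(s)=\min\{s,S/2\}$ for $s\le S$, and $g(s)=s$ otherwise. This profile is admissible. It pays at most $e^{S/2}$ if the guess is right and $e^s$ if it is wrong. The trade-off is forced: for large $S$, Theorem 2 with $\sigma=S$ and $R=\sqrt2S$ shows that $g(S)\le S/2$ implies $g(R)\ge R-O(\log R)$.

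### 3.3 Certificates

In place of an upper bound on $\|\theta_\star\|$, our algorithms maintain a lower bound. A *certificate* is a vector $v$ with $v^\top\theta_\star\ge\|v\|^2$, such as $v=0$. For $\|b\|\le1$, let $\mathrm{Cut}(v,b)$ be the point of least norm in
$$\{\theta:\ v^\top\theta\ge\|v\|^2,\ \ b^\top\theta\le b^\top v-1\},$$
when this set is nonempty. This is the projection step of Haugazeau (1968), and it costs $O(d)$.

**Lemma 2.**

*(i) If $v$ is a certificate, then $\|v\|\le s$, and every $a$ with $\|a\|\le1$ satisfies*
$$a^\top v\ge\min\{0,x(a)\}-\phi(\|v\|,s).$$

*(ii) Whenever $v^+=\mathrm{Cut}(v,b)$ is defined, $\|v^+\|^2\ge\|v\|^2+1$. If $v$ is a certificate and $x(b)\le b^\top v-1$, then $v^+$ is defined and is a certificate.*

*Proof.* (i) Cauchy–Schwarz gives $\sigma:=\|v\|\le s$. The case $v=0$ is trivial. Otherwise put $\lambda=\sigma^2/s^2\le1$. Then
$$\|v-\lambda\theta_\star\|^2\le\sigma^2-2\lambda\sigma^2+\lambda^2s^2=\phi(\sigma,s)^2,$$
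so $a^\top v\ge\lambda x(a)-\phi(\sigma,s)$.

(ii) The two constraints give $v^\top(v^+-v)\ge0$ and $\|v^+-v\|\ge1$, which proves the first claim. Under the further hypotheses the set contains $\theta_\star$. Optimality of $v^+$ then gives $(v^+)^\top(\theta_\star-v^+)\ge0$. ∎

So an arm with very negative $a^\top v$ cannot be good. An arm that performs much worse than $a^\top v$ predicts improves the certificate, and this happens at most $s^2$ times.

### 3.4 Estimation by Probes

To *probe* an arm, pull it until both outcomes have appeared. Let $J_0$ and $J_1$ be the positions of the first $0$ and the first $1$. The probe returns
$$Z=H_{J_0-1}-H_{J_1-1},\qquad H_j=\textstyle\sum_{i=1}^j1/i,\quad H_0=0.$$
Harmonic estimators go back to DeGroot (1959), and Mendo (2024) uses them for log-odds. We need a tail bound that is uniform in the logit.

**Lemma 3.** *For an arm with logit $x$ and $|\lambda|\le1/2$, we have $\mathbb E e^{\lambda(Z-x)}\le e^{2\lambda^2}$. Moreover, $n$ probes see at least $4n/\mu(x)$ zeros with probability at most $e^{-n}$.*

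We probe a volumetric spanner (Hazan and Karnin, 2016). The next lemma is a version of the local search of Bhaskara et al. (2023).

**Lemma 4.** *Every nonempty compact $\mathcal B\subset\mathbb R^d$ contains $b_1,\dots,b_{3d}$, repetitions allowed, such that each $a\in\mathcal B$ equals $\sum_ic_i(a)b_i$, with $c$ linear and $\|c(a)\|\le1$. If $|\mathcal B|\le K$, finding them costs $O(Kd^2\log(2d))$.*

The routine $\mathrm{Estimate}(\mathcal B,n)$ probes each $b_i$ exactly $n$ times, forms the averages $\bar Z_i$, and returns $\hat x(a)=\sum_ic_i(a)\bar Z_i$. We use the sample sizes
$$n(\varepsilon,U)=\big\lceil500\,\gamma\,\varepsilon^{-2}\ell(U\varepsilon^2)\big\rceil .$$

### 3.5 Exploration Strategy

**Algorithm 1: CertLog$(g,\delta)$.** Epoch $k=0,1,\dots$ starts afresh and is interrupted as soon as it has seen $F=2^k$ zeros.

*Screening.* Go through the levels $m=0,-1,-2,\dots$ for which $U_m:=Fe^m/(d\gamma)\ge1$. At level $m$, set $v=0$, $n=n(1,U_m)$, $\ell_m=\ell(U_m)$ and $q_m=\log(\sqrt{U_m}/\ell_m^3)$. While $g(\|v\|)\le\ell_m$:

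1. Set $h=m-2-\max\{g(\|v\|),q_m\}$ and $\mathcal B=\{a\in\mathcal A:a^\top v\ge h\}$.
2. Run $\hat x\leftarrow\mathrm{Estimate}(\mathcal B,n)$. Abort the call once some spanner arm $b$ has produced at least $22ne^{-h}$ zeros in it.
3. After an abort, set $v\leftarrow\mathrm{Cut}(v,b)$. After a completed call, start Elimination with $U=U_m$ if $\max_{\mathcal B}\hat x\ge m-1$, and otherwise go to the next level.

Also go to the next level if $\mathcal B$ is empty or the cut is undefined. If the levels run out, play any fixed arm.

*Elimination.* For $j=1,2,\dots$, set
$$\mathcal B\leftarrow\{a\in\mathcal B:\hat x(a)\ge\max\nolimits_{\mathcal B}\hat x-2^{2-j}\},\qquad\hat x\leftarrow\mathrm{Estimate}\big(\mathcal B,n(2^{-j},U)\big).$$

**Proof Sketch.** Each zero accounts for at most $\mu_\star$ regret. The level $m$ is a guess for $\log\mu_\star$. Screening searches below it to the larger of two depths. The second-order term pays for depth $g(\|v\|)\le G$, and the leading term pays for depth $q_m$. Once $q_m\ge G/2$, admissibility and Lemma 2 keep $a_\star$ in $\mathcal B$. The epochs before that cost $O(d\gamma(1+G)^6e^G)$ in total.

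To avoid logarithms, later elimination phases may fail with larger probability. Wang (2026) uses this device to obtain $O(d\sqrt T)$ regret in linear bandits.

## 4 TIME-VARYING ARM-SETS

Now let an adaptive adversary choose finite subsets $\mathcal A_t$ of the unit ball. Regret is measured against the best arm $a_{\star,t}$ of each round, whose logit is $x_{\star,t}$. Probes are no longer possible, since an arm may not reappear.

### 4.1 A One-Pass Approach

Given $T\ge3$ and $\delta\in(0,1]$, put
$$\Lambda=\log(T/\delta),\qquad\Gamma=d^2\Lambda^2,\qquad\bar S=2\ell(T/\Gamma).$$
If $s>\bar S$, then $\Gamma e^G\ge T$ and there is nothing to prove. So $\bar S$ can serve as a radius for estimation, while a certificate decides how deep to explore.

**Learners.** A learner with parameter $D\ge2$ starts from $(\theta,\mathbf W)=(0,\bar S^{-2}\mathbf I)$. It is fed an arm $a$, its reward $r$, and an interval $I$ of length at most $D$. It computes the $\mathbf W$-norm projection $\tilde\theta$ of $\theta$ onto $\{\theta':a^\top\theta'\in I\}$, and then sets
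$$z=r-\mu(a^\top\tilde\theta),\qquad\mathbf W\leftarrow\mathbf W+z^2aa^\top,\qquad\theta\leftarrow\tilde\theta+3Dz\,\mathbf W^{-1}a .$$
Its squared confidence radius is
$$\beta(D)=1+49D^2\log(6/\delta)+9D^2d\log(1+T\bar S^2).$$

This is the Online Newton Step (Hazan et al., 2007) with the slab projections of Luo et al. (2016). Its analysis uses stochastic exp-concavity, as in Wintenberger (2021). Following Faury et al. (2022) and Lee and Oh (2025), a coarse estimator localizes a fine one.

**Algorithm 2: ctx-CertLog$(g,T,\delta)$.** Keep a coarse learner $(\theta^c,\mathbf W_c)$ with $D=2\bar S$ and a fine learner $(\theta^f,\mathbf W_f)$ with $D=2$. Write $\beta_c=\beta(2\bar S)$ and $\beta_f=\beta(2)$. Start with $v=0$, $V_1=\bar S^{10}\Gamma$ and an empty batch. Let $M=C_0\bar S^3\Gamma$ for a large universal constant $C_0$. In round $t$:

1. Call $a\in\mathcal A_t$ *known* if $\beta_c\|a\|^2_{\mathbf W_c^{-1}}\le1$. Its index is $\min\{a^\top\theta^c+1,\ a^\top\theta^f+\sqrt{\beta_f}\|a\|_{\mathbf W_f^{-1}}\}$. Let $u_t$ be the largest index, or $-\infty$ if no arm is known.
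2. Set $m_t=\min\{0,u_t-2\}$ and $B_t=\max\{g(\|v\|),\frac12\log(V_t/V_1)\}$. Let $b_t$ maximize $b^\top v$ over the unknown arms, and put $y_t=b_t^\top v$.
3. *Explore* if $b_t$ exists and $y_t\ge m_t-B_t$:
   - Play $b_t$, feed the coarse learner with $I=[-\bar S,\bar S]$, and set $V_{t+1}=V_t$.
   - Add $b_t$ to the batch with weight $\omega_t=\mu(y_t)(1-r_{t+1})$.
   - If the total weight has reached $M$, let $\bar b$ be the weighted mean. Set $v\leftarrow\mathrm{Cut}(v,\bar b)$ if this is defined, and empty the batch.
4. Otherwise *exploit*. Play the known arm $a_t$ of largest index, feed the fine learner with $I=a_t^\top\theta^c+[-1,1]$, and set $V_{t+1}=V_t+\dot\mu(u_t)$.

### 4.2 Theoretical Guarantees

**Theorem 3.** *Let $g$ be admissible and $G=g(\|\theta_\star\|)$. With probability at least $1-\delta$, ctx-CertLog satisfies*
$$\mathrm{Regret}(T)\le Cd\Lambda\sqrt{\textstyle\sum_{t=1}^T\dot\mu(x_{\star,t})}+Cd^2\Lambda^2(1+G)^{10}e^G .$$
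*Round $t$ costs $O(|\mathcal A_t|d^2)$ operations, and the memory is $O(d^2)$.*

With $g=g_\circ$, this improves both terms of the contextual bound of Faury et al. (2022, Theorem 2). It takes $T$ as an input in place of $S$. Fixed arm-sets are a special case, so the attainable profiles are the same in both settings.

**Scope.** Our lower bound determines the exponent of the second-order term, in dimension polynomial in the norm. We do not claim that the polynomial factors of that term are optimal. The universal constants are large, and we have not tested the algorithms numerically.

## ORGANIZATION OF THE APPENDIX

Appendix A collects basic inequalities, and Appendix B analyzes the estimators. Appendix C proves Theorems 1 and 3, Appendix D proves Theorem 2, and Appendix E counts operations. In the upper bounds we assume $G<\infty$.

## A PRELIMINARIES

The functions $\log\mu$ and $\log\dot\mu$ are 1-Lipschitz. Direct computation gives
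$$\mu(x')-\mu(x)=\mu(x')\,(1-\mu(x))\,(1-e^{x-x'}),\tag{4}$$
$$\tfrac12\min\{1,e^x\}\le\mu(x)\le\min\{1,e^x\}.\tag{5}$$

**Lemma 5.** *Let $Y_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable and $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_t]$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_{t\le T}Y_t\le2\sum_{t\le T}\bar Y_t+2\log\tfrac1\delta,\qquad\sum_{t\le T}\bar Y_t\le2\sum_{t\le T}Y_t+2\log\tfrac1\delta .$$

*Proof.* By convexity, $\mathbb E[e^{Y_t}\mid\mathcal F_t]\le e^{2\bar Y_t}$ and $\mathbb E[e^{-Y_t}\mid\mathcal F_t]\le e^{-\bar Y_t/2}$. Apply Markov's inequality to the two resulting supermartingales. ∎

## B CONCENTRATION AND CONFIDENCE SETS

### B.1 Proof of Lemma 3

Let $p=\mu(x)$. Attach an infinite sequence of pulls to the points of an independent unit-rate Poisson process. Let $\tau_0$ and $\tau_1$ be the times of the first $0$ and the first $1$. By thinning, $\tau_0=E_0/(1-p)$ and $\tau_1=E_1/p$, with $E_0,E_1$ independent standard exponentials.

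Given the rewards, $\tau_u$ has law $\mathrm{Gamma}(J_u,1)$. So $\log\tau_u$ has conditional mean $H_{J_u-1}$ minus Euler's constant, and
$$Z-x=\mathbb E[\log(E_0/E_1)\mid\text{rewards}].$$
Jensen's inequality and Euler's reflection formula give
$$\mathbb Ee^{\lambda(Z-x)}\le\mathbb E E_0^{\lambda}\;\mathbb E E_1^{-\lambda}=\frac{\pi\lambda}{\sin\pi\lambda}=\prod_{k\ge1}(1-\lambda^2/k^2)^{-1}.$$
The logarithm of the product is convex in $\lambda^2$. It vanishes at $0$ and equals $\log(\pi/2)<1/2$ at $\lambda^2=1/4$. This proves the first claim.

A probe sees at most $J_1$ zeros, and $\mathbb Ee^{pJ_1/2}=p/(e^{-p/2}-1+p)\le2$. The probability in the second claim is therefore at most $2^ne^{-2n}\le e^{-n}$. ∎

### B.2 Proof of Lemma 4

Work in the span of $\mathcal B$, of dimension $r$. The case $r=0$ is trivial. Pick $r$ arms greedily, the $i$-th at maximal distance $h_i$ from the span of the earlier ones. Pad the list to length $3d$ and let $\mathbf V=\sum_ib_ib_i^\top$. Then $\det\mathbf V\ge\prod_ih_i^2$.

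In the Gram–Schmidt basis, the $i$-th coordinate of every arm is at most $h_i$ in absolute value. By Cauchy–Binet, every list of $3d$ arms has determinant at most $(3d)^r(r!)^2\prod_ih_i^2$.

While some $a\in\mathcal B$ has score $a^\top\mathbf V^{-1}a>1$, add it to the list. Then remove the member with the smallest updated score. The members' scores sum to $r$, so the smallest is below $1/3$. Each swap thus multiplies the determinant by more than $2\cdot\frac23$, and there are $O(r\log(2d))$ swaps.

At the end, $c_i(a)=a^\top\mathbf V^{-1}b_i$ satisfies $\|c(a)\|^2=a^\top\mathbf V^{-1}a\le1$. Initialization costs $O(Kd^2)$, and each swap costs $O(Kd)$ by the Sherman–Morrison formula. ∎

### B.3 Accuracy of Estimate

Give each call to Estimate its own fresh reward streams, so that its outcome is defined even if it is interrupted. Consider a call with $n=n(\varepsilon,U)$ and $\varepsilon\le1$. It is *faulty* if, when run to completion, either $\max_{\mathcal B}|\hat x-x|>\varepsilon$ or some $b_i$ sees at least $4n/\mu(x(b_i))$ zeros.

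**Lemma 6.** *Given the past, the call is faulty with probability at most $2\delta e^{-10\ell(U\varepsilon^2)}$.*

*Proof.* Write $\ell=\ell(U\varepsilon^2)$ and $\xi_i=\bar Z_i-x(b_i)$. By Lemma 4, $\max_{\mathcal B}|\hat x-x|\le\|\xi\|$. For a unit vector $u$, Lemma 3 and Chernoff's bound with $\lambda=\varepsilon/8$ give
$$\mathbb P(u^\top\xi\ge\varepsilon/2)\le e^{-n\varepsilon^2/32}.$$
The unit sphere of $\mathbb R^{3d}$ has a $\frac12$-net of size at most $5^{3d}\le e^{5d}$. Hence $\mathbb P(\|\xi\|>\varepsilon)\le e^{-10\gamma\ell}$. The second kind of fault has probability at most $3de^{-n}\le e^{-10\gamma\ell}$. Finally, $\gamma\ell\ge\ell+\log(1/\delta)$. ∎

### B.4 The One-Pass Learner

**Lemma 7.** *Let $s\le\bar S$. Feed a learner in some of the rounds $t\le T$, where this decision and the interval are $\mathcal F_t$-measurable. With probability at least $1-\delta/3$, both of the following hold.*

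*(i) As long as every interval supplied has contained the true logit, $\|\theta-\theta_\star\|_{\mathbf W}^2\le\beta(D)$.*

*(ii) Summing over the rounds fed, with $\mathbf W$ taken before each update, $\sum_t\dot\mu(x_t)\min\{1,\|a_t\|^2_{\mathbf W^{-1}}\}\le Cd\Lambda$.*

*Proof.* (i) Consider an update $(\theta,\mathbf W)\to(\theta^+,\mathbf W_+)$ whose interval contains $x=x(a)$. Let $\zeta=a^\top\tilde\theta-x$ and $Y=-z\zeta$, so that $|Y|\le|\zeta|\le D$. The projection does not increase the $\mathbf W$-distance to $\theta_\star$. Expanding the square therefore gives
$$\|\theta^+-\theta_\star\|^2_{\mathbf W_+}\le\|\theta-\theta_\star\|^2_{\mathbf W}+X+9D^2z^2\|a\|^2_{\mathbf W_+^{-1}},\qquad X:=Y^2-6DY.$$

Take expectations given $\mathcal F_t$. Since $\log\dot\mu$ is 1-Lipschitz,
$$\mathbb EY=(\mu(x+\zeta)-\mu(x))\zeta\ge\frac{\dot\mu(x)\zeta^2}{1+D}.$$
It follows that $\mathbb EY^2=\dot\mu(x)\zeta^2+(\mathbb EY)^2\le3D\,\mathbb EY$, and so $\mathbb EX\le-3D\,\mathbb EY$. Also $|X|\le7D|Y|$, so $\mathbb EX^2\le147D^3\,\mathbb EY$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E\exp(X/(49D^2))\le1$.

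Set $X=0$ in all other rounds. By Ville's maximal inequality, with probability $1-\delta/6$ every partial sum of $X$ is at most $49D^2\log(6/\delta)$. The terms $z^2\|a\|^2_{\mathbf W_+^{-1}}\le\log(\det\mathbf W_+/\det\mathbf W)$ sum to at most $d\log(1+T\bar S^2)$. The initial squared distance is at most $1$. Summing proves (i).

(ii) We have $z^2\min\{1,\|a\|^2_{\mathbf W^{-1}}\}\le2\log(\det\mathbf W_+/\det\mathbf W)$, and these terms sum to at most $Cd\Lambda$. Moreover $\mathbb E[z^2\mid\mathcal F_t]\ge\dot\mu(x_t)$. Apply Lemma 5 at level $\delta/6$. ∎

## C REGRET BOUNDS

### C.1 One Epoch of CertLog

Let $\Delta_t=x_\star-x_t$. Define the *charge* of round $t$ as
$$\mu_\star(1-e^{-\Delta_t})(1-r_{t+1}).$$
By (4), its conditional mean is the regret of that round. Only zeros are charged, each at most $\mu_\star\min\{1,\Delta_t\}$. Let $X_k$ be the total charge of epoch $k$.

Put $m_\star=\min\{0,\lfloor x_\star\rfloor\}$, $U_\star=Fe^{m_\star}/(d\gamma)$ and $\Psi=e^{20}(1+G)^6e^G$. By (5), $e^{m_\star}/2\le\mu_\star\le e^{m_\star+1}$. Therefore
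$$X_k\le F\mu_\star,\qquad\tfrac12d\gamma U_\star\le F\mu_\star\le e\,d\gamma U_\star.\tag{6}$$

**Lemma 8.** *If $U_\star\ge\Psi$ and $y\ge1$, then with probability at least $1-\delta/(8y^2)$,*
$$X_k\le Cd\gamma\big(y\sqrt{U_\star}+\ell(U_\star)^3e^G\big).$$

*Proof.* By (6), we may assume $y^2\le U_\star$.

The function $U/\ell(U)^6$ increases for $U\ge e^5$. Also $\ell(\Psi)\le21(1+G)$ and $21^6\le e^{20}$. So every level $m\ge m_\star$ satisfies
$$q_m\ge G/2,\qquad\ell_m\ge G.\tag{7}$$

*The good event.* Every call at level $m$ has $\|v\|\le2g(\|v\|)\le2\ell_m$. By Lemma 2(ii), the level makes at most $5\ell_m^2$ calls. Consider the screening calls with $m\ge m_\star$ and the elimination calls with $U4^{-j}\ge y^2$. By Lemma 6, the probability that one of them is faulty is at most
$$\sum_{m\ge m_\star}\frac{10e^{-8}\delta}{U_m}+\sum_{i\ge0}\frac{2e^{-10}\delta}{4^iy^2}\le\frac{\delta}{8y^2}.$$
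Assume that none is. The arguments below apply up to the interruption of the epoch.

*Certificates remain valid.* Suppose $b$ causes an abort at a level $m\ge m_\star$. Then
$$\mu(x(b))<\tfrac{2}{11}e^h\le\tfrac12e^{h-1}\le\mu(h-1),$$
so $x(b)<h-1\le b^\top v-1$. By Lemma 2, the cut is defined and $v$ remains a certificate. In particular $g(\|v\|)\le G\le\ell_m$, so the loop condition never fails.

*Screening keeps the best arm.* If $m_\star\le m\le x_\star+2$, then Lemma 2(i), (2) and (7) give
$$a_\star^\top v\ge m-2-\max\{g(\|v\|),G/2\}\ge h,$$
so $a_\star\in\mathcal B$. At level $m_\star$, the completed call has $\hat x(a_\star)\ge x_\star-1\ge m_\star-1$. Screening therefore stops at some level $m\ge m_\star$. The stopping test implies $m\le x_\star+2$. Hence Elimination starts with $a_\star\in\mathcal B$ and $U_\star\le U\le e^2U_\star$.

*Charge of screening.* Level $m$ sees at most $5\ell_m^2\cdot3d\lceil22ne^{-h}\rceil$ zeros, where $h$ is its smallest threshold. Its charge is thus at most
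$$Cd\gamma\,e^{m_\star-m}\big(\ell_m^3e^G+\sqrt{U_m}\big).$$
For $i=m-m_\star$ we have $\ell_m=\ell(U_\star)+i$ and $U_m=e^iU_\star$. The sum over $i\ge0$ is at most $Cd\gamma(\ell(U_\star)^3e^G+\sqrt{U_\star})$.

*Charge of elimination.* Let $j^\circ\ge0$ be the largest $j$ with $U4^{-j}\ge y^2$. For $j\le j^\circ+1$, the estimate that defines the set of phase $j$ has error at most $2^{1-j}$. By induction this set contains $a_\star$, and its arms have logit gap at most $8\cdot2^{-j}\le4$. Their means are therefore at least $e^{-4}\mu_\star$.

A phase $j\le j^\circ$ then sees at most $Cd\,n(2^{-j},U)/\mu_\star$ zeros. Its charge is at most
$$Cd\gamma\,2^j\ell(z_j)=Cd\gamma\sqrt U\,\ell(z_j)/\sqrt{z_j},\qquad z_j=U4^{-j}\ge1.$$
The $z_j$ are geometric, so these charges sum to at most $Cd\gamma\sqrt U$.

The sets are nested, so all later phases play arms of gap at most $8\cdot2^{-j^\circ-1}\le8y/\sqrt U$. Their total charge is at most $8F\mu_\star y/\sqrt U\le Cd\gamma y\sqrt{U_\star}$. ∎

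### C.2 Proof of Theorem 1

There are deterministic $w_k\ge0$ with $\sum_kw_k\le Cd\gamma\Psi$ such that, for all $k$ and $y\ge1$,
$$\mathbb P\Big(X_k>Cy\sqrt{d\gamma2^k\mu_\star}+w_k\Big)\le\frac{\delta}{8y^2}.\tag{8}$$
To see this, note that $U_\star$ doubles with each epoch, and distinguish three cases.

- If $U_\star<\Psi$, take $w_k=2^k\mu_\star$ and use (6).
- If $\Psi\le U_\star<e^{4G}$, take $w_k=Cd\gamma(1+4G)^3e^G$ and use Lemma 8. There are at most $6G+1$ such epochs.
- Otherwise $\ell(U_\star)^3e^G\le C\sqrt{U_\star}$, and Lemma 8 allows $w_k=0$.

**High probability.** Let $Q=T\dot\mu_\star+d\gamma\Psi$. Let $k^\circ$ be the least $k$ with $2^k\mu_\star\ge C_1Q$, where $C_1$ is a large constant. Then $2^{k^\circ}\mu_\star\le2C_1Q$. Apply (8) with $y=2^{(k^\circ-k)/4}$ for each $k\le k^\circ$. With probability at least $1-\delta/2$,
$$\sum_{k\le k^\circ}X_k\le C_2\big(\sqrt{C_1d\gamma Q}+d\gamma\Psi\big)\le C_2(\sqrt{C_1}+1)Q,\tag{9}$$
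where $C_2$ does not depend on $C_1$.

Each zero splits $\mu_\star$ into its charge and the remainder $\mu_\star e^{-\Delta_t}(1-r_{t+1})$. By (4), the remainder has conditional mean $\mu(x_t)(1-\mu_\star)\le\dot\mu_\star$. By Lemma 5, with probability $1-\delta/4$ the remainders up to round $T$ sum to at most $2Q$.

If epoch $k^\circ$ had ended by round $T$, we would have $C_1Q\le2^{k^\circ}\mu_\star\le X_{k^\circ}+2Q$. This contradicts (9) for large $C_1$. So (9) bounds the charge of the first $T$ rounds by $C(\sqrt{d\gamma T\dot\mu_\star}+d\gamma\Psi)$. Lemma 5 at level $\delta/4$ transfers this bound to the regret.

**Expectation.** Let $N$ count the zeros up to round $T$. Epoch $k$ starts by round $T$ only if $2^k\le N+1$. Whether it starts by then depends only on earlier epochs, and $X_k$ is independent of those. By (8), $\mathbb EX_k\le C\sqrt{d\gamma2^k\mu_\star}+w_k$. Summing and using Jensen's inequality, $\rho:=\mathbb E\,\mathrm{Regret}(T)$ satisfies
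$$\rho\le C\sqrt{d\gamma\mu_\star(\mathbb EN+1)}+Cd\gamma\Psi .$$
Finally $\mu_\star\mathbb EN=T\dot\mu_\star+\mu_\star\rho$. Solving for $\rho$ finishes the proof. ∎

### C.3 Proof of Theorem 3

If $s>\bar S$, then $\Gamma e^G\ge\Gamma e^{s/2}\ge T$. So assume $s\le\bar S$. We use Lemma 7 for both learners and Lemma 5 twice at level $\delta/6$. The total failure probability is at most $\delta$.

The coarse intervals are valid, so every known arm has $|a^\top\theta^c-x(a)|\le1$. The fine intervals are then valid too. Hence every known arm satisfies
$$0\le\mathrm{index}(a)-x(a)\le2\min\big\{1,\sqrt{\beta_f}\|a\|_{\mathbf W_f^{-1}}\big\}.\tag{10}$$
Let $m_{\star,t}=\min\{0,x_{\star,t}\}$. By (10), $m_t\le m_{\star,t}$. By (4) and (5),
$$\mu(x_{\star,t})-\mu(x_t)\le e^{m_{\star,t}}(1-\mu(x_t)).\tag{11}$$

**Step 1: $v$ is always a certificate.** Let $\mathcal E$ be the set of exploration rounds. In those rounds $\|a_t\|^2_{\mathbf W_c^{-1}}>1/\beta_c$. Lemma 7(ii) gives $\sum_{\mathcal E}\dot\mu(x_t)\le C\beta_cd\Lambda\le C\bar S^2\Gamma$. By Lemma 5,
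$$\sum_{t\in\mathcal E}\mu(x_t)(1-r_{t+1})\le C\bar S^2\Gamma .$$

For all $y$ and all $x\le\bar S$,
$$\mu(y)(x-y+2)\le5\bar S\mu(x).$$
Indeed, the left side is at most $e^ye^{x-y+1}=e^{x+1}$ when $x\le0$, and at most $x+e$ when $x>0$.

For large $C_0$, every batch therefore satisfies $\sum_t\omega_t(x_t-y_t+2)\le M$. The vector $v$ is constant within a batch, and a completed batch has weight at least $M$. Dividing by the weight gives $x(\bar b)\le\bar b^\top v-1$. By Lemma 2, $v$ stays a certificate and at most $\bar S^2$ batches are completed.

Hence $\sum_{\mathcal E}\omega_t\le(\bar S^2+1)(M+1)$. A second use of Lemma 5 gives
$$\sum_{t\in\mathcal E}\mu(y_t)(1-\mu(x_t))\le C\bar S^5\Gamma.\tag{12}$$

**Step 2: exploration rounds.** Let $\bar B=\max\{G,\frac12\log(V_{T+1}/V_1)\}$, which bounds every $B_t$.

- If $a_{\star,t}$ is known, then $m_{\star,t}\le m_t+2\le y_t+\bar B+2$.
- If it is unknown, then Lemma 2 and (2) give $y_t\ge a_{\star,t}^\top v\ge m_{\star,t}-G$.

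In both cases $e^{m_{\star,t}}\le2e^{\bar B+2}\mu(y_t)$, by (5) and $m_{\star,t}\le0$. By (11) and (12), these rounds have total regret at most
$$C\bar S^5\Gamma e^{\bar B}\le C\bar S^5\Gamma e^G+C\sqrt{\Gamma V_{T+1}} .$$

**Step 3: exploitation rounds with $a_{\star,t}$ unknown.** Write $\phi_t=\phi(\|v\|,s)$. Lemma 2 and the exploration rule give
$$m_{\star,t}-\phi_t\le y_t<m_t-B_t .$$
Since $m_t\le m_{\star,t}$, we get $g(\|v\|)\le B_t<\phi_t$. Admissibility then forces $\phi_t\le G/2$. It follows that
$$V_t<V_1e^G,\qquad e^{m_{\star,t}}\le e^{m_t}\sqrt{V_1e^G/V_t}.$$

By (10), $e^{m_t}\le2\mu(x_t)$ and $\dot\mu(x_t)\le e^2(V_{t+1}-V_t)$. By (11), the regret of the round is at most $C(V_{t+1}-V_t)\sqrt{V_1e^G/V_t}$. As $V_{t+1}\le2V_t$, the sum over rounds with $V_t<V_1e^G$ is at most $CV_1e^G$.

**Step 4: exploitation rounds with $a_{\star,t}$ known.** By (10),
$$x_{\star,t}-x_t\le u_t-x_t\le2\min\{1,\sqrt{\beta_f}\|a_t\|_{\mathbf W_f^{-1}}\}.$$
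The regret of the round is at most $e^2\dot\mu(x_t)(x_{\star,t}-x_t)$. Cauchy–Schwarz and Lemma 7(ii) bound the sum by $C\sqrt{\beta_f\,d\Lambda\,V_{T+1}}\le C\sqrt{\Gamma V_{T+1}}$.

**Step 5: conclusion.** Let $\Sigma=\sum_t\dot\mu(x_{\star,t})$. Since $p\mapsto p(1-p)$ is 1-Lipschitz, (10) gives
$$V_{T+1}\le V_1+e^2\big(\Sigma+\mathrm{Regret}(T)\big).$$
Adding Steps 2–4 and solving for the regret yields
$$\mathrm{Regret}(T)\le C\sqrt{\Gamma\Sigma}+C\Gamma\bar S^{10}e^G .$$

Put $U=T/\Gamma$. If $U\le e^{8G}$, then $\bar S\le2+16G$ and we are done. Otherwise $\bar S^{10}\le CU^{1/4}$ and $e^G\le U^{1/4}e^{-G}$, so the second term is at most $Ce^{-G}\sqrt{\Gamma T}$. Because $\Sigma\ge Te^{-s}/4\ge Te^{-2G}/4$, the first term absorbs it. The cost is verified in Appendix E. ∎

## D LOWER BOUND

### D.1 Proof of Lemma 1

Let $N=\lceil e^L\rceil$ and $k=\lceil8L^3\rceil$. Draw $u_1,\dots,u_N$ uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, some pair has $|u_i^\top u_j|>1/L$ with probability less than $N^2e^{-k/(2L^2)}\le1$. Fix a draw with no such pair.

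In dimension $k+1$, define for $1\le i\le N$
$$b_0=(1/\sigma,\,0),\quad b_i=\Big(\frac L\sigma,\ \frac\sigma Ru_i\Big),\quad\theta_0=(-\sigma,\,0),\quad\theta_i=\Big(-\sigma,\ \frac{RL}{\sigma}u_i\Big).$$
The arm-set is $\{b_0,\dots,b_N\}$. Since $L^2/\sigma^2+\sigma^2/R^2=1$, we have $\|b_i\|=1$ and $\|\theta_i\|=R$. The logits are as follows.

- The arm $b_0$ has logit $-1$ under every parameter.
- Under $\theta_0$, all other arms have logit $-L$.
- Under $\theta_i$, the arm $b_i$ has logit $0$, and each $b_j$ with $j\notin\{0,i\}$ has logit within $1$ of $-L$.

In every instance, each suboptimal pull costs at least $1/5$.

Let $\mathbb P_i$ and $\rho_i$ be the law of the history and the expected regret under $\theta_i$. Let $n_j$ be the expected number of pulls of $b_j$ under $\theta_0$. Suppose $\rho_0<e^L/15$. Then $n:=\sum_{j\ge1}n_j\le e^L/3$. Choose $i\ge1$ with $n_i\le n/N$.

We use two standard facts (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). With $\mathrm{kl}$ the Bernoulli relative entropy and $E$ any event,
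$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)=\sum_jn_j\,\mathrm{kl}\big(\mu(b_j^\top\theta_0),\mu(b_j^\top\theta_i)\big),\qquad\mathbb P_0(E^c)+\mathbb P_i(E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_i)}.$$

The $\mathrm{kl}$ term vanishes for $j=0$ and is at most $\log2$ for $j=i$. For the other arms, Taylor's theorem bounds it by $\frac12\dot\mu(1-L)\le2e^{-L}$. Hence $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le3ne^{-L}\le1$.

Let $E$ be the event that $b_0$ is pulled at least $T/2$ times. Then
$$\rho_0+\rho_i\ge\frac T{10}\big(\mathbb P_0(E^c)+\mathbb P_i(E)\big)\ge\frac T{20e}.$$
Since $\rho_0<T/120$, we conclude that $\rho_i\ge T/120$. ∎

### D.2 Proof of Theorem 2

**Sufficiency.** Apply Theorem 1 with $\delta=1$ to the admissible profile $\tilde g(s)=g(s)+c\log(1+s)$. If $\tilde g(s)\le\log T$, the factor $(1+\tilde g(s))^6$ fits in the prefactor of (3). Otherwise the regret is at most $T\le e^{\tilde g(s)}$.

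**Necessity.** Assume (3), fix $\sigma\le R$ and let $L=\phi(\sigma,R)$. If $L<3$, then $L\le\min\{\sigma,3\}\le3\log(1+\sigma)$, which suffices.

Otherwise use the arm-set of Lemma 1. We have $3\le L\le\sigma\le R$. For $T\le e^{2L}$, the prefactor in (3) is therefore at most $P_0=(1+\sigma)^{c_0}$ under $\theta_0$, and at most $P_1=(1+R)^{c_0}$ under $\theta_i$. Here $c_0$ depends only on $A$ and $q$.

If $e^L\le10^4P_0^2e^{g(\sigma)}$, then $L\le g(\sigma)+c\log(1+\sigma)$ for a suitable $c$.

If not, take $T=\lfloor e^{2L}/(30P_0)^2\rfloor$, which is at least $8e^L$. The regret under $\theta_0$ is at most $P_0(\sqrt T+e^{g(\sigma)})<e^L/15$. Lemma 1 then gives
$$T\le120P_1\big(\sqrt T+e^{g(R)}\big).$$
Thus $T\le CP_1^2e^{g(R)}$ and $e^{2L}\le CP_1^4e^{g(R)}$. This means $2L\le g(R)+c\log(1+R)$ for a suitable $c$. So (2) holds for $\tilde g$ in all cases.

**Linear profiles.** If $g(s)=\alpha s$ is attainable, the choice $R=2\sigma$ gives
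$$\tfrac{\sqrt3}{2}\sigma\le\alpha\sigma+c\log(1+2\sigma)\qquad\text{for all }\sigma .$$
Hence $\alpha\ge\sqrt3/2$. The converse follows from the admissibility of $g_\circ$. ∎

## E COMPUTATIONAL COSTS

**Proof of Proposition 1.** The first $T$ rounds meet $O(\log T)$ epochs, each with $F\le T$. An epoch has $O(\log T)$ levels with $O(\log^2T)$ calls each. It also has $O(\log T)$ elimination phases, because a completed phase $j$ lasts at least $4^j$ rounds. So there are $O(\log^4T)$ calls to Estimate.

By Lemma 4, preparing a call and processing its result cost $O(Kd^2\log(2d))$. Each call plays at least one round, and each level begins with a call on $\mathcal B=\mathcal A$. Only a bounded number of such steps can thus fall in one round. Every other round updates a few counters and a harmonic sum. ∎

**Cost of ctx-CertLog.** A slab projection moves $\theta$ along $\mathbf W^{-1}a$ until $a^\top\theta\in I$, so it has a closed form. The Sherman–Morrison formula maintains $\mathbf W^{-1}$ in $O(d^2)$ operations. Scoring an arm costs $O(d^2)$. The batch is stored as its total weight and its weighted sum. This gives the time and memory stated in Theorem 3. ∎
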